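# The Riemannian proximal gradient method with inexact oracle under general retractions: polynomial dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riemannian proximal gradient method with a strong inexact oracle (RPG-IO) for retraction-convex problems. Its known rate rests on an assumption which, if imposed on an open set, forces the retraction to agree locally with the exponential map. We remove this assumption. Suppose that the iterates and a minimizer lie in a compact convex coordinate domain on which the retraction has a smooth inverse. Then the best function value gap is $\mathcal O\big(D^2/\sum_k t_k+(1+KD\sqrt N)\varepsilon\big)$, with a constant depending only on the distortion of the chart. Here $t_k$ are the step sizes, $\varepsilon$ is the oracle error, $N$ is the dimension, $D$ is the size of the domain, and $K$ bounds derivatives of the metric and the retraction. We also show that a power of the dimension is unavoidable. On high-dimensional Heisenberg groups, for every oracle degree and all sufficiently small errors, RPG-IO can cycle forever with a gap at least of order $KDN^{1/3}\varepsilon$. The exact exponent, between $1/3$ and $1/2$, is left open and is related to Bohr's problem on sums of sines.

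## 1. Introduction

We consider the composite problem

$$\min_{x\in\mathcal M}F(x):=f(x)+h(x)\tag{1.1}$$

on an $N$-dimensional Riemannian manifold $\mathcal M$ with a retraction $R$. Given an oracle output $g_k\in T_{x_k}\mathcal M$ and a step size $t_k>0$, RPG-IO computes

$$\eta_k=\operatorname*{argmin}_{\eta\in T_{x_k}\mathcal M}\ \langle g_k,\eta\rangle+\frac1{2t_k}\|\eta\|^2+h(R_{x_k}(\eta)),\qquad x_{k+1}=R_{x_k}(\eta_k).\tag{1.2}$$

For convex problems in Euclidean space, Devolder et al. [2] showed that an oracle error $\varepsilon$ adds only $\mathcal O(\varepsilon)$ to the $\mathcal O(1/n)$ rate of the gradient method. Nabou et al. [3] introduced oracles of degree $q\in[0,2)$. In [1, Theorem 5.3], Huang et al. obtained the corresponding rate for (1.2) with retraction-convex $f$ and $h$. They used the following assumption of Huang and Wei [4], on a set containing the iterates:

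$$\Big|\,\|R_x^{-1}z-R_x^{-1}y\|^2-\|R_y^{-1}z\|^2\Big|\le\kappa\|R_x^{-1}y\|^2.\tag{1.3}$$

A variant appears in [5]. Inequality (1.3) makes the Euclidean proof telescope. We ask how much of the result survives without it.

For geodesically convex objectives, Zhang and Sra [6] proved dimension-free rates using the exponential map, and Díaz et al. [7] analyzed a bundle method using retractions. Retraction-convexity is a different condition. For example, it covers an ordinary convex function on $\mathbb R^N$, with $R_x(\eta)=x+\eta$ and any position-dependent metric. For metrics that are not Hessians, Gunasekar et al. [8] analyzed a related method on smooth strongly convex functions.

In the neighboring setting of hidden convexity, Fatkhullin et al. [9] obtained the rate $\widetilde{\mathcal O}(n^{-1/3})$ for the stochastic subgradient method, under weaker smoothness assumptions than ours. Barakat et al. [10] showed that circulation in a non-Hessian metric can cause linear regret when the loss changes at each step. In our problem the objective is fixed, and the question is how much circulation a single objective can sustain.

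Our contributions are as follows.

- We show that (1.3) holds on an open set only if $R$ agrees locally with the exponential map (Proposition 3.1).
- For any retraction, as long as the iterates and a minimizer $x^*$ lie in a domain satisfying Assumption 1, we prove (Theorem 4.6)
$$\min_{1\le k\le n}F(x_k)-F(x^*)\le C\Big(\frac{D^2}{\sum_{k<n}t_k}+(1+KD\sqrt N)\,\varepsilon\Big).\tag{1.4}$$
On a fixed domain this recovers the Euclidean orders in $n$ and $\varepsilon$ with no logarithmic loss, including $\mathcal O(n^{-1/2})$ for oracles of degree one.
- We show that $\sqrt N$ in (1.4) cannot be replaced by $o(N^{1/3})$, for any degree $q$ (Theorem 5.3).

In Euclidean space, dimension dependence is known for the *last* iterate of the subgradient method [11], while the best iterate has a dimension-free bound. Our lower bound holds at every iterate.

We borrow three ideas. Deleting partition points one at a time goes back to Young [12]. Using earlier iterates as comparison points is the device of Shamir and Zhang [13]. The random sine polynomials of Section 5 follow Bourgain [14].

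Section 2 fixes notation, and Section 3 discusses the assumptions on the retraction. Section 4 proves (1.4), Section 5 proves the lower bound, and Section 6 concludes.

## 2. Notation and preliminaries

A retraction is a smooth map $R:T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. The Riemannian norm is $\|\cdot\|_x$ or $\|\cdot\|$, and $|\cdot|$ is a Euclidean norm. A *smooth inverse* of $R$ on $\Omega$ is a smooth map $(x,y)\mapsto R_x^{-1}y\in T_x\mathcal M$, defined near $\Omega\times\Omega$, with $R_x(R_x^{-1}y)=y$ and $R_x^{-1}x=0$.

**Definition 1** ([1, 4]). A function $f$ is *retraction-convex* if $f\circ R_x$ is convex for every $x$. A *strong $(\delta,L)$-oracle of degree $q\in[0,2)$* for such a function returns at $x$ a vector $g\in T_x\mathcal M$ with

$$0\le f(R_x(\eta))-f(x)-\langle g,\eta\rangle\le\tfrac L2\|\eta\|^2+\delta\|\eta\|^q\qquad\text{for all }\eta\in T_x\mathcal M.$$

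As in [1, 3], we fix $\rho>0$ and use Young's inequality in the form

$$\delta r^q\le\frac{q\rho}2r^2+\varepsilon,\qquad\varepsilon:=\frac{2-q}{2}\,\rho^{-\frac q{2-q}}\,\delta^{\frac2{2-q}}.\tag{2.1}$$

We also write

$$P_z(x,y):=\langle R_x^{-1}y,R_x^{-1}z\rangle-\tfrac12\|R_x^{-1}y\|^2 .$$

Note that $P_x(x,y)=-\frac12\|R_x^{-1}y\|^2$ and $P_z(x,y)\le\frac12\|R_x^{-1}z\|^2$. We say that a run of (1.2) *stays in $\Omega$* if $x_k\in\Omega$ and $\eta_k=R_{x_k}^{-1}x_{k+1}$ throughout. The second condition is automatic when each $R_x$ is injective.

The following one-step inequality is standard.

**Lemma 2.1.** *Let $f$ and $h$ be retraction-convex, and let $g_k$ come from a strong $(\delta,L)$-oracle of degree $q$. If $t_k(L+q\rho)\le1$ and the run stays in $\Omega$, then*

$$t_k\big(F(x_{k+1})-F(z)-\varepsilon\big)\le P_z(x_k,x_{k+1})\qquad\text{for all }z\in\Omega.\tag{2.2}$$

**Proof.** Let $\ell$ be the objective in (1.2), and let $\xi=R_{x_k}^{-1}z$. The upper oracle inequality and (2.1) give $F(x_{k+1})\le f(x_k)+\ell(\eta_k)+\varepsilon$. Strong convexity gives $\ell(\eta_k)\le\ell(\xi)-\|\xi-\eta_k\|^2/(2t_k)$. The lower oracle inequality gives $f(x_k)+\ell(\xi)\le F(z)+\|\xi\|^2/(2t_k)$. Adding these proves (2.2). ∎

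## 3. Assumptions on the retraction

**Proposition 3.1.** *Suppose that $R$ has a smooth inverse on an open set $\Omega_0$ and that (1.3) holds for all $x,y,z\in\Omega_0$. Then $R_x=\mathrm{Exp}_x$ near $0$ for every $x\in\Omega_0$.*

**Proof.** Fix $z$ and put $r(x)=\|R_x^{-1}z\|$. Taking $y=R_x(s\eta)$ in (1.3) and letting $s\to0$ gives $\operatorname{grad}(r^2/2)(x)=-R_x^{-1}z$. Hence $\|\operatorname{grad}r\|=1$ on $\Omega_0\setminus\{z\}$. The integral curves of $-\operatorname{grad}r$ are therefore unit-speed geodesics, along which $r$ decreases at rate one.

If $z$ is close to $x$, the curve starting at $x$ remains in $\Omega_0$ up to time $r(x)$. It ends at the only zero of $r$, which is $z$. Thus $\mathrm{Exp}_x(R_x^{-1}z)=z$. ∎

We replace (1.3) by bounds on derivatives.

**Assumption 1.** A chart identifies $\Omega\subset\mathcal M$ with a compact convex subset of $\mathbb R^N$ with nonempty interior, and $R$ has a smooth inverse on $\Omega$. Define

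$$\mathsf G(x,y,z)[\xi,\zeta]:=\langle\mathrm DR_x^{-1}(y)\xi,\ \mathrm DR_x^{-1}(z)\zeta\rangle_x .$$

There are constants $\beta\ge1$ and $D,K>0$ such that, for all $x,y,z\in\Omega$:

- **(a)** $|y-z|\le\|R_x^{-1}y-R_x^{-1}z\|\le\beta|y-z|$ and $\|R_x^{-1}y\|\le D$.
- **(b)** The first and second partial derivatives of $\mathsf G$ in its three arguments have operator norms, as multilinear forms, at most $K$ and $K^2$ respectively.

By (a), $|\xi|\le\|\xi\|_x\le\beta|\xi|$ on $\Omega$.

**Example 1.** Once a smooth inverse exists on such a set $\Omega$, compactness gives (a) and (b) after rescaling the chart. Thus every retraction satisfies Assumption 1 on small coordinate balls. If every $R_x$ is a diffeomorphism, the assumption holds on $R_o(B)$ for every point $o$ and every closed ball $B\subset T_o\mathcal M$.

**Example 2.** For $\mathcal M=\mathbb R^N$ and $R_x(\eta)=x+\eta$, the form $\mathsf G(x,y,z)$ is the metric tensor at $x$.

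For a triple $\triangle=(x,y,w)$ in $\Omega$, define its *weight* and *defect* by

$$|\triangle|:=|y-x|\,|w-y|,\qquad E_z(\triangle):=P_z(x,y)+P_z(y,w)-P_z(x,w).$$

The defect vanishes in Euclidean space.

**Lemma 3.2.** *Under Assumption 1, the following hold for points of $\Omega$.*

1. $|E_z(\triangle)|\le K|\triangle|\max\{|z-y|,|z-w|\}$.
2. $|E_{z'}(\triangle)-E_z(\triangle)|\le K|\triangle|\,|z'-z|$.
3. *If $x,y,z,z'$ are within distance $r$ of $o$, then*
$$|P_{z'}(x,y)-P_z(x,y)-\langle y-x,z'-z\rangle_o|\le3Kr|y-x|\,|z'-z|.$$
4. *For each $o,z$ there is a bilinear form $\mathsf B_{o,z}$ of norm at most $K|z-o|$ such that, if $x,y,w$ are within distance $r$ of $o$, then*
$$|E_z(\triangle)-\mathsf B_{o,z}[y-x,w-y]|\le(Kr+3K^2r|z-o|)\,|\triangle|.$$

**Proof.** Put $[y,w;p,z]_x:=\langle R_x^{-1}w-R_x^{-1}y,\,R_x^{-1}z-R_x^{-1}p\rangle$. This is the average of $\mathsf G(x,\cdot,\cdot)[w-y,z-p]$ over the product of the segments $[y,w]$ and $[p,z]$. Expanding squares gives

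$$P_z(x,w)-P_z(x,y)=\frac12\sum_{p\in\{y,w\}}[y,w;p,z]_x .$$

For $x=y$ the left side is $P_z(y,w)$. Therefore

$$E_z(\triangle)=\frac12\sum_{p\in\{y,w\}}\big([y,w;p,z]_y-[y,w;p,z]_x\big).$$

Each difference is the average of $\partial_1\mathsf G[y-x;\,w-y,\,z-p]$ over $[x,y]\times[y,w]\times[p,z]$. This proves (1). Statements (2) and (3) follow from

$$E_{z'}(\triangle)-E_z(\triangle)=[y,w;z,z']_y-[y,w;z,z']_x,\qquad P_{z'}(x,y)-P_z(x,y)=[x,y;z,z']_x,$$

together with $\mathsf G(o,o,o)=\langle\cdot,\cdot\rangle_o$.

For (4), set
$$\mathsf B_{o,z}[\xi,\zeta]=\int_0^1\partial_1\mathsf G(o,o,o+\tau(z-o))[\xi;\zeta,z-o]\,d\tau.$$
Replacing $z-p$ by $z-o$ in the averages costs at most $Kr|\triangle|$. Moving each of the three evaluation points by at most $r$ then costs at most $3K^2r|z-o|\,|\triangle|$. ∎

## 4. Convergence analysis of RPG-IO under general retractions

Assumption 1 is in force throughout this section. The letter $C$ denotes constants depending only on $\beta$.

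### 4.1. Chains and their defects

A *chain* is a finite sequence $Y=(y_0,\dots,y_m)$ in $\Omega$, and a *piece* of $Y$ is a chain $(y_a,\dots,y_b)$. Define

$$E_z(Y):=\sum_{k<m}P_z(y_k,y_{k+1})-P_z(y_0,y_m).$$

Let $V(Y)$ be the least number $V\ge0$ such that $|E_z(Y)|\le KV\max_k|z-y_k|$ for all $z\in\Omega$.

Suppose that $Y'$ is a subsequence with the same first and last indices, and that $Y_j$ are the pieces between its consecutive points. Then

$$E_z(Y)=E_z(Y')+\sum_jE_z(Y_j),\qquad V(Y)\le V(Y')+\sum_jV(Y_j).\tag{4.1}$$

A *triangulation* of $Y$ deletes the interior points one at a time. Deleting $y$ between its current neighbors $x$ and $w$ produces the triple $(x,y,w)$, and $E_z(Y)$ is the sum of the defects of these triples. Let $W(Y)$ be the least total weight of a triangulation. By Lemma 3.2(1), $V(Y)\le W(Y)$.

Let $M(\ell)$ be the largest number of index intervals $[a,b]$ with disjoint interiors and $|y_b-y_a|>\ell$. Sums over $\ell$ run over $\{2^j:j\in\mathbb Z\}$.

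**Lemma 4.1.** $W(Y)\le8\sum_\ell\ell^2M(\ell)$.

**Proof.** Always delete an interior point whose longer adjacent edge is as short as possible, and call that length $\lambda$. The weight of the deletion is at most $\lambda^2$.

Suppose that $e$ edges remain at the first deletion with $\lambda>\ell$. Of any two adjacent edges, one is longer than $\ell$, so $M(\ell)\ge(e-1)/2$. Hence at most $e-1\le2M(\ell)$ deletions have $\lambda>\ell$. Summing over the ranges $\ell<\lambda\le2\ell$ gives the result. ∎

### 4.2. The area of a controlled chain

Given $s_0,\dots,s_{m-1}>0$, write $S(a,b)=\sum_{a\le k<b}s_k$ and $S=S(0,m)$.

**Definition 2.** The chain $Y$ is *controlled* by $(s_k)$ if, for all $a<b$ and every point $z$ of $Y$,

$$P_z(y_a,y_b)\ge-S(a,b),\qquad|E_z(y_a,\dots,y_b)|\le S(a,b).$$

Pieces of a controlled chain are controlled. Taking $z=y_a$ gives

$$|y_b-y_a|^2\le\|R_{y_a}^{-1}y_b\|^2\le2S(a,b),\qquad\text{hence}\qquad\ell^2M(\ell)\le2S.\tag{4.2}$$

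Since $P_z(y_0,y_m)\le\frac12\|R_{y_0}^{-1}z\|^2$, every point $z$ of $Y$ satisfies

$$|P_z(y_0,y_m)|\le S,\qquad\Big|\sum_kP_z(y_k,y_{k+1})\Big|\le2S.\tag{4.3}$$

For $I=[a,b]$, write $P_z(I)=P_z(y_a,y_b)$ and $S(I)=S(a,b)$. Over any partition of $[0,m]$ into intervals, the numbers $P_z(I)+S(I)$ are nonnegative. By (4.3) and Definition 2, their sum is at most $4S$. Thus, for points $z,z'$ of $Y$ and any family of intervals with disjoint interiors,

$$\sum_I|P_{z'}(I)-P_z(I)|\le8S.\tag{4.4}$$

Inequality (4.4) makes increments at very different scales almost orthogonal on average. In finite dimension, this limits the total contribution of all scales.

**Lemma 4.2.** *If $Y$ is controlled and has diameter at most $r\le1/(9KN^2)$, then $W(Y)\le1024NS$.*

**Proof.** Let $o=y_0$. For each $\ell$, choose a family $\mathcal D_\ell$ of intervals attaining $M(\ell)$, and treat different families as disjoint. For $I=[a,b]\in\mathcal D_\ell$, put $\ell_I=\ell$ and $e_I=(y_b-y_a)/\|y_b-y_a\|_o$.

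The positive semidefinite operator $\sum_I\ell_I^2\,e_I\otimes e_I$ on $T_o\mathcal M$ has finite trace $X=\sum_\ell\ell^2M(\ell)$. Hence

$$\frac{X^2}N\le\sum_{I,J}\ell_I^2\ell_J^2\langle e_I,e_J\rangle_o^2.$$

For $J=[a',b']$, let $c_{IJ}=|P_{y_{b'}}(I)-P_{y_{a'}}(I)|/(\ell_I\ell_J)$. Lemma 3.2(3) gives $|\langle e_I,e_J\rangle_o|\le\min\{1,c_{IJ}\}+3Kr$, so

$$\langle e_I,e_J\rangle_o^2\le2c_{IJ}+18K^2r^2.$$

By (4.4),

$$\sum_{\ell_I\le\ell_J}\ell_I^2\ell_J^2c_{IJ}\le\sum_J8S\ell_J\sum_{\ell\le\ell_J}\ell=16SX.$$

Since $\langle e_I,e_J\rangle_o$ is symmetric in $I$ and $J$, we obtain $X^2/N\le64SX+36K^2r^2X^2$. As $36K^2r^2\le1/(2N)$, it follows that $X\le128NS$. Now apply Lemma 4.1. ∎

The next lemma gains a factor $\sqrt N$ by using cancellation. It rests on the fact that a matrix with nonnegative entries has a square with nonnegative trace.

**Lemma 4.3.** *Under the hypotheses of Lemma 4.2, for every $z\in\Omega$,*

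$$|E_z(Y)|\le CK\big(\sqrt N\,|z-y_0|+Nr\big)S.$$

**Proof.** Let $o=y_0$ and $\xi_k=y_{k+1}-y_k$, and fix a triangulation of weight $W=W(Y)$. Each pair of edges $k<l$ is merged by exactly one deletion. Therefore

$$\mathsf A:=\sum_{k<l}\xi_k\otimes\xi_l=\sum_{(x,y,w)}(y-x)\otimes(w-y),$$

where the last sum runs over the triangulation. We regard $\mathsf A$ as an operator on $T_o\mathcal M$ and claim that

$$\|\mathsf A\|_{\mathrm F}\le CS.\tag{4.5}$$

For edges $e=(x,y)$ and $e'=(x',y')$, set $\Xi(e,e')=P_{x'}(e)P_x(e')$. Extend this symmetric function bilinearly to formal sums of edges. Let $e_k=(y_k,y_{k+1})$, $\gamma=\sum_ke_k$ and $\bar e=(y_0,y_m)$.

By Definition 2 and (4.3),

$$0\le\sum_{k,l}\big(P_{y_l}(e_k)+s_k\big)\big(P_{y_k}(e_l)+s_l\big)\le\Xi(\gamma,\gamma)+5S^2.$$

The same facts give $\sum_k|P_{y_0}(e_k)|\le4S$, and hence $|\Xi(\gamma,\bar e)|\le4S^2$. Since $\Xi(\bar e,\bar e)\ge0$, we get

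$$\Xi(\gamma-\bar e,\gamma-\bar e)\ge-13S^2.\tag{4.6}$$

On the other hand, $\gamma-\bar e=\sum_\triangle\partial\triangle$, where $\partial(x,y,w)=(x,y)+(y,w)-(x,w)$. For $\triangle=(x,y,w)$ and $\triangle'=(x',y',w')$, expansion gives

$$\begin{aligned}\Xi(\partial\triangle,\partial\triangle')={}&E_{x'}(\triangle)E_x(\triangle')+(E_{y'}-E_{x'})(\triangle)\,P_x(y',w')\\&+P_{x'}(y,w)\,(E_y-E_x)(\triangle')+(P_{y'}-P_{x'})(y,w)\,(P_y-P_x)(y',w').\end{aligned}$$

Assumption 1(a) gives $|P_x(y',w')|\le\frac32\beta^2r|w'-y'|$, and likewise for $P_{x'}(y,w)$. By Lemma 3.2(1)–(2), the first three terms are bounded in absolute value by $CKr|\triangle||\triangle'|$. By Lemma 3.2(3), the last term differs from

$$\langle w-y,y'-x'\rangle_o\,\langle w'-y',y-x\rangle_o$$

by at most $CKr|\triangle||\triangle'|$. These products sum to $\operatorname{tr}\mathsf A^2$. Thus (4.6) and Lemma 4.2 yield

$$\|\mathsf A_{\rm sym}\|_{\mathrm F}^2-\|\mathsf A_{\rm skew}\|_{\mathrm F}^2=\operatorname{tr}\mathsf A^2\ge-13S^2-CKrW^2\ge-CS^2.$$

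Finally, $2\mathsf A_{\rm sym}=(y_m-y_0)^{\otimes2}-\sum_k\xi_k^{\otimes2}$ has norm at most $4\beta^2S$ by (4.2). This proves (4.5).

The form $\mathsf B_{o,z}$ has Frobenius norm at most $\sqrt NK|z-o|$ on $T_o\mathcal M$. Summing Lemma 3.2(4) over the triangulation gives

$$|E_z(Y)|\le\sqrt NK|z-o|\,\|\mathsf A\|_{\mathrm F}+(Kr+3K^2r|z-o|)W.$$

The conclusion follows from (4.5), Lemma 4.2 and $KrN\le1$. ∎

We now allow larger chains and drop the hypothesis on their defects.

**Lemma 4.4.** *There is $C_1=C_1(\beta)\ge1$ with the following property. Let $s_k>0$, and suppose that $P_z(y_k,y_{k+1})\ge-s_k$ for all $k$ and every point $z$ of $Y$. If the diameter $r$ of $Y$ satisfies $C_1K\sqrt N\,r\le\frac12$, then $V(Y)\le2C_1\sqrt N\,S$.*

**Proof.** We first show that

$$V(Y)\le C_1\sqrt N\,S\quad\text{for every controlled chain of diameter }r\le1/K.\tag{4.7}$$

We may assume $r>0$. Put $r_0=r/(18N^2)$ and $a_0=0$. Let $a_{j+1}$ be the first index after $a_j$ with $|y_{a_{j+1}}-y_{a_j}|>r_0$, and let $a_J$ be the last index so obtained. Then $J\ge1$, and (4.2) gives $J\le2S/r_0^2$.

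The pieces $Y_j=(y_{a_j},\dots,y_{a_{j+1}-1})$, with the last one ending at $y_m$, have diameter at most $2r_0$. Lemma 4.3 applies to each of them.

Their endpoints form a chain $Y'$ with at most $2J+1\le6S/r_0^2$ edges. For $Y'$ we have $M(\ell)\le\min\{2S/\ell^2,\,6S/r_0^2\}$, and $M(\ell)=0$ when $\ell\ge r$. Lemma 4.1 gives $W(Y')\le CS\ln(2N)$.

For $z\in\Omega$, put $r_z=\max_k|z-y_k|\ge r/2$. By (4.1),

$$|E_z(Y)|\le CKr_zS\ln(2N)+CK(\sqrt Nr_z+2Nr_0)S\le C_1K\sqrt N\,r_zS.$$

This proves (4.7).

Now let $Y$ be as in the statement, and let $\mu=\max_{a<b}V(y_a,\dots,y_b)/S(a,b)$. For every point $z$ of $Y$, we have $|E_z(y_a,\dots,y_b)|\le Kr\mu S(a,b)$. Hence $Y$ is controlled by the weights $(1+Kr\mu)s_k$. Applying (4.7) to each piece gives

$$\mu\le C_1\sqrt N(1+Kr\mu)\le C_1\sqrt N+\mu/2.$$

Thus $\mu\le2C_1\sqrt N$. ∎

### 4.3. Convergence rate of the function values

Let $x_0,\dots,x_n\in\Omega$ satisfy (2.2) with $\varepsilon>0$. Write $F_k=F(x_k)$ and $V(a,b)=V(x_a,\dots,x_b)$, and put

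$$T(a,b)=\sum_{a\le k<b}t_k,\qquad U(a,b)=T(a,b)\Big(F_a-\min_{a\le k\le b}F_k+\varepsilon\Big).$$

The quantity $U(a,b)$ is nondecreasing in $b$. Summing (2.2) gives

$$\sum_{k=a}^{b-1}t_k\big(F_{k+1}-F(z)-\varepsilon\big)\le P_z(x_a,x_b)+KV(a,b)\max_{a\le k\le b}|z-x_k|.\tag{4.8}$$

RPG-IO need not decrease $F$, and iterates with large values are poor comparison points. We therefore apply Lemma 4.4 only to iterates with small values, and treat the excursions between them by induction.

**Lemma 4.5.** *Set $A=40C_1+112$ and $c=1/(4(A+8))$. Let $a<b$, $U=U(a,b)$ and $U'=U(a,b-1)$. If $K\sqrt{NU'}\le c$, then*

1. $V(a,b-1)\le A\sqrt N\,U'$;
2. $\|R_{x_a}^{-1}x_b\|\le2\sqrt U$;
3. $V(a,b)\le A\sqrt N\,U'+8\sqrt{U'U}\le(A+8)\sqrt{NU'U}$.

**Proof.** We use induction on $b-a$. Statement (2) for shorter intervals gives $|x_k-x_a|\le2\sqrt{U'}$ for $a\le k<b$.

*Proof of (1).* The case $b=a+1$ is trivial, so let $b>a+1$. Put

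$$T=T(a,b-1),\qquad\underline F=\min_{a\le k<b}F_k,\qquad\Gamma=F_a-\underline F+\varepsilon,$$

so that $U'=T\Gamma$. The chain $(x_a,\dots,x_{b-1})$ has diameter at most $r=4\sqrt{U'}$, and

$$(A+8)K\sqrt N\,r\le1.\tag{4.9}$$

Statement (3) for $[a,b-1]$ gives $KrV(a,b-1)\le U'$. Hence (4.8) with $z=x_a$ yields

$$\sum_{k=a}^{b-2}t_k(F_{k+1}-\underline F)\le2T\Gamma.$$

Call an index $k\in[a,b-1]$ *low* if $F_k\le\underline F+4\Gamma$. The steps ending at indices that are not low have total size at most $T/2$. The low indices are thus $a=p_0<\dots<p_J$ with $J\ge1$. Set $p_{J+1}=b$.

On $[p_j,p_{j+1}-1]$ the smallest value is $F_{p_j}$. Consequently, the numbers

$$U_j':=U(p_j,p_{j+1}-1)=\varepsilon\,T(p_j,p_{j+1}-1)$$

satisfy $\sum_{j=0}^JU_j'\le\varepsilon T/2\le U'/2$. The induction hypothesis therefore applies to every $[p_j,p_{j+1}]$.

For $j<J$, put $T_j=T(p_j,p_{j+1})$. Since $U(p_j,p_{j+1})\le5\Gamma T_j$, statement (3) and (4.9) give

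$$V(p_j,p_{j+1})\le A\sqrt N\,U_j'+40\Gamma T_j,\qquad KrV(p_j,p_{j+1})\le5\Gamma T_j.$$

If $z$ is a low iterate, (4.8) now gives $P_z(x_{p_j},x_{p_{j+1}})\ge-10\Gamma T_j$. By (4.9), Lemma 4.4 applies to the chain of low iterates, and

$$V(x_{p_0},\dots,x_{p_J})\le20C_1\sqrt N\,U'.$$

Statement (1) for $[p_J,b]$ gives $V(p_J,b-1)\le A\sqrt N\,U_J'$. The triple $(x_a,x_{p_J},x_{b-1})$ has weight at most $r^2=16U'$. Combining these bounds through (4.1), we obtain

$$V(a,b-1)\le20C_1\sqrt N\,U'+\tfrac12A\sqrt N\,U'+56U'\le A\sqrt N\,U'.$$

*Proof of (2) and (3).* Let $\varrho=\max\{\|R_{x_a}^{-1}x_b\|,\,2\sqrt U\}$. All of $x_a,\dots,x_b$ are within distance $\varrho$ of $x_a$. Adding the triple $(x_a,x_{b-1},x_b)$ to (1) gives

$$V(a,b)\le A\sqrt N\,U'+4\sqrt{U'}\varrho,\qquad\text{so}\qquad KV(a,b)\le(A+4)c\varrho\le\varrho/4.$$

Inequality (4.8) with $z=x_a$ gives $\frac12\|R_{x_a}^{-1}x_b\|^2\le U+\varrho^2/4$. This forces $\varrho=2\sqrt U$, and both statements follow. ∎

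**Theorem 4.6.** *Suppose that Assumption 1 holds and that $\Omega$ contains a minimizer $x^*$ of $F$. Let $f$ and $h$ be retraction-convex, and run RPG-IO with a strong $(\delta,L)$-oracle of degree $q\in[0,2)$ and step sizes satisfying $t_k(L+q\rho)\le1$. If the first $n$ steps stay in $\Omega$, then*

$$\min_{1\le k\le n}F(x_k)-F(x^*)\le C\Big(\frac{D^2}{\sum_{k<n}t_k}+(1+KD\sqrt N)\,\varepsilon\Big),$$

*where $\varepsilon$ is given by (2.1) and $C$ depends only on $\beta$.*

**Proof.** Inequality (2.2) remains true if $\varepsilon$ is increased, so by a limiting argument we may assume $\varepsilon>0$. Increasing $K$ if necessary, we may also assume $\zeta:=KD\sqrt N\ge1$.

Put $\Delta_k=F_k-F(x^*)$, $\Delta_{\min}=\min_{1\le k\le n}\Delta_k$ and $B=2/c^2$. Note that $B\ge100$. If $\Delta_{\min}\le B\zeta\varepsilon$, we are done. Otherwise, (2.2) with $z=x^*$ gives

$$t_k\le D^2/\Delta_{k+1}\qquad(0\le k<n).\tag{4.10}$$

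We claim that if $a\ge1$ and $T(a,n)\ge D^2/\Delta_a$, then some $k\in(a,n]$ satisfies

$$\frac1{\Delta_k}-\frac1{\Delta_a}\ge\frac{T(a,k)}{BD^2}.\tag{4.11}$$

Suppose not. Write $\Delta=\Delta_a$ and $T_*=D^2/(\zeta\Delta)$. Let $b$ be the first index with $T:=T(a,b)\ge T_*$. By (4.10) and the failure of (4.11),

$$T\le T_*+D^2/\Delta_b\le2D^2/\Delta+T/B,$$

so $T\le4D^2/\Delta$. The failure of (4.11) also gives

$$\Delta-\Delta_k\le\frac{T(a,k)\Delta^2}{BD^2}\le\frac{4\Delta}B\qquad(a\le k\le b).$$

Since $\varepsilon\le\Delta/(B\zeta)=T_*\Delta^2/(BD^2)$, it follows that

$$U(a,b-1)\le\frac{2T_*^2\Delta^2}{BD^2}=\frac{c^2}{K^2N},\qquad U:=U(a,b)\le\frac{2T^2\Delta^2}{BD^2}.$$

Lemma 4.5 now yields $P_{x^*}(x_a,x_b)\le2D\sqrt U$ and $KV(a,b)\le\sqrt U$. Then (4.8) with $z=x^*$ gives

$$(1-5/B)\,T\Delta\le3D\sqrt U\le3\sqrt{2/B}\;T\Delta,$$

which is false for $B\ge100$. The claim follows.

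Apply the claim repeatedly, starting from $a=1$. We reach an index $a$ with $T(1,a)\le BD^2/\Delta_a$ and $T(a,n)<D^2/\Delta_a$. Adding (4.10) for $k=0$ gives $T(0,n)\le(B+2)D^2/\Delta_{\min}$, which completes the proof. ∎

**Corollary 4.7.** *Under the hypotheses of Theorem 4.6, let $L=0$, $q\in[1,2)$ and $\zeta=1+KD\sqrt N$. With the constant step size $t=D^{2-q}/\big(q\delta(n\zeta)^{1-q/2}\big)$ and $\rho=1/(qt)$,*

$$\min_{1\le k\le n}F(x_k)-F(x^*)\le C\,\delta D^q\,\zeta^{1-q/2}\,n^{-q/2}.$$

**Proof.** These choices give $\varepsilon\le\delta D^q(n\zeta)^{-q/2}$ and $D^2/(nt)=q\delta D^q\zeta^{1-q/2}n^{-q/2}$. ∎

**Remark.** In [1] the parameters $(\delta_k,L_k)$ may vary with $k$. Our proof uses only (2.2), so it applies with the largest of the resulting errors $\varepsilon_k$.

For a constant step size one may even use the smallest, which covers the averaged error term of [1]. Indeed, a strong oracle returns a subgradient, and this is the gradient wherever $f$ is differentiable. The upper oracle inequality passes to limits and convex combinations, so it holds for every subgradient. Thus each $g_k$ satisfies it with every pair $(\delta_j,L_j)$.

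## 5. A lower bound in terms of the dimension

### 5.1. Sine polynomials and polygons

Call $s(\theta)=\sum_{\nu=1}^da_\nu\sin(\omega_\nu\theta)$ *admissible* if $a_\nu>0$, the $\omega_\nu$ are positive integers (not necessarily distinct), and $|s|\le1$ everywhere. Its *mass* is $Z=\sum_\nu a_\nu$, and its *degree* is $\omega=\max_\nu\omega_\nu$.

The following lemma is a weighted form of Bourgain's construction [14]. We include the short proof.

**Lemma 5.1.** *For all sufficiently large $d$, there is an admissible polynomial with $d$ terms, mass at least $d^{1/3}/8$, and degree at most $\exp(d^{1/3})$.*

**Proof.** Let $m=\lfloor\exp(d^{1/3}/2)\rfloor$ and $H=\sum_{j\le m}1/j$, so that $d^{1/3}/2\le H\le d^{1/3}/2+1$. Draw $\omega_1,\dots,\omega_d$ independently, taking the value $j\le m$ with probability $1/(jH)$.

The mean of $\tilde s(\theta)=(H/d)\sum_\nu\sin(\omega_\nu\theta)$ is $\sum_{j\le m}\sin(j\theta)/j$, which is classically bounded by $2$ in absolute value. By Hoeffding's inequality, $|\tilde s(\theta)|>3$ has probability at most $2\exp(-d/(2H^2))$.

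For large $d$, a union bound gives a sample with $|\tilde s|\le3$ at $\lceil\pi mH\rceil$ equally spaced points of the circle. Since $|\tilde s'|\le mH$, we have $|\tilde s|\le4$ everywhere. Take $s=\tilde s/4$. ∎

On complex spaces we use the real inner product $\langle v,v'\rangle=\operatorname{Re}\sum_\nu v_\nu\overline{v'_\nu}$.

**Lemma 5.2.** *Let $s$ be admissible, and put $m=4\omega$ and $p=d+\lceil600\ln m\rceil$. There are points $z_j\in\mathbb C^p$, $j\in\mathbb Z/m\mathbb Z$, and a number $\mathcal A\ge Z/\sqrt2$ such that the edges $w_j=z_{j+1}-z_j$ satisfy*

$$|w_j|^2\le11,\qquad\langle w_j,z_l-z_j\rangle\ge1\quad(l\ne j),\qquad\langle iz_j,w_j\rangle=\mathcal A.$$

**Proof.** Put $\theta_\nu=2\pi\omega_\nu/m\in(0,\pi/2]$ and $r_\nu^2=a_\nu/(2\sin(\theta_\nu/2))$. Define $z_j'=(r_\nu e^{ij\theta_\nu})_{\nu\le d}$. Then

$$\begin{aligned}\langle z'_{j+1}-z'_j,\,z'_{j+l}-z'_j\rangle&=\sum_\nu r_\nu^2\big[\cos((l-1)\theta_\nu)-\cos(l\theta_\nu)+1-\cos\theta_\nu\big]\\&=s\big((2l-1)\pi/m\big)+s(\pi/m)\in[-2,2].\end{aligned}$$

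Moreover,

$$\mathcal A:=\langle iz_j',z'_{j+1}-z'_j\rangle=\sum_\nu r_\nu^2\sin\theta_\nu=\sum_\nu a_\nu\cos(\theta_\nu/2)\ge Z/\sqrt2.$$

Choose unit vectors $b_j\in\mathbb R^{p-d}$ with $|\langle b_j,b_l\rangle|\le1/12$ for $j\ne l$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Set $z_j=(z_j',2b_j)$.

The added coordinates contribute at most $9$ to $|w_j|^2$, and at least $4(1-3/12)=3$ to $\langle w_j,z_l-z_j\rangle$. Being real, they contribute nothing to $\langle iz_j,w_j\rangle$. ∎

### 5.2. Periodic orbits on the Heisenberg group

For $\lambda>0$, equip $\mathcal M=\mathbb C^p\times\mathbb R$ with the metric and retraction

$$\|(\xi,\upsilon)\|^2_{(v,u)}=|\xi|^2+\big(\upsilon-\lambda\langle iv,\xi\rangle\big)^2,\qquad R_x(\eta)=x+\eta.\tag{5.1}$$

This is a Heisenberg group with a left-invariant metric, and $R$ is its Lie exponential retraction in exponential coordinates. Retraction-convexity is ordinary convexity in $(v,u)$.

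In the construction below, the iterates travel around the polygon of Lemma 5.2. The area that they sweep exactly cancels their progress in the direction $u$.

**Theorem 5.3.** *Let $K,D>0$ and $q\in[0,2)$, and let $s$ be admissible with mass $Z$. Consider (5.1) with $\lambda=K/11$ and $p$ as in Lemma 5.2. There is a set $\Omega$ satisfying Assumption 1 with constants $K$, $D$ and $\beta=9/4$, for which the following holds.*

*Let $t,\delta>0$, with $t\delta$ sufficiently small in terms of $s,K,D,q$, and put $L=\rho=1/(3t)$. Then there are $f$, $h$ and $x_0$ such that RPG-IO with constant step size $t$ satisfies the hypotheses of Theorem 4.6 for every $n$, and*

$$F(x_k)-F(x^*)\ge c_q\,KDZ\,\varepsilon\qquad\text{for all }k\ge0,$$

*where $c_q>0$ depends only on $q$. For every sufficiently large $N$, one can choose $s$ with $\dim\mathcal M\le N$ and $Z\ge N^{1/3}/14$.*

**Proof.** *The domain.* Let

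$$\Omega=\big\{(v,u):|v|\le\min\{D/8,\,1/(2\lambda)\},\ \ 0\le u\le D/2\big\}.$$

On $\Omega$, the norm (5.1) lies between $2/3$ and $3/2$ times the Euclidean norm. In the chart $\frac23(v,u)$, Assumption 1(a) therefore holds with $\beta=9/4$.

The form $\mathsf G$ is the metric tensor. In the coordinates $(v,u)$, its first and second derivatives have norms at most $3\lambda$ and $2\lambda^2$. In the rescaled chart these bounds become $\frac{81}8\lambda\le K$ and $\frac{81}8\lambda^2\le K^2$. Thus Assumption 1(b) holds.

*The objective.* Define $\sigma>0$ by $t\delta=384\,\sigma^{2-q}$. By (2.1), $\varepsilon=C_q\sigma^2/t$, where $C_q$ depends only on $q$. With the polygon of Lemma 5.2, put

$$\alpha=\lambda\sigma^2\mathcal A/t,\qquad\tilde w_j=w_j+i\,t\alpha\lambda\,z_j,\qquad\tilde z_j=z_j+\tilde w_j/64.$$

The factor $t\alpha\lambda=\lambda^2\sigma^2\mathcal A$ tends to zero with $\sigma$. Hence, for small $\sigma$,

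$$|\tilde w_j|\le4,\qquad\langle\tilde w_j,z_l-z_j\rangle\ge\tfrac12\quad(l\ne j),$$

and the points $(\sigma z_j,D/2)$ and $(\sigma\tilde z_j,0)$ lie in $\Omega$. It follows that $\langle\tilde w_j,\tilde z_l-\tilde z_j\rangle\ge\frac12-\frac{32}{64}=0$ for $l\neq j$. Thus $\sigma\tilde z_j$ is the Euclidean projection of $\sigma z_j$ onto $Q=\operatorname{conv}\{\sigma\tilde z_l\}$.

Let $\psi(r)=32r^2/t$ for $0\le r\le\sigma/16$, continued affinely with slope $4\sigma/t$. Define the convex functions

$$f(v,u)=\psi(\operatorname{dist}(v,Q)),\qquad h(v,u)=\alpha|u|.$$

Then $x^*=(\sigma\tilde z_0,0)\in\Omega$ is a minimizer, with $F(x^*)=0$.

The function $f$ is the Moreau envelope of $(4\sigma/t)\operatorname{dist}(\cdot,Q)$ with parameter $t/64$. Its Euclidean gradient is therefore $(64/t)$-Lipschitz and bounded by $4\sigma/t$. Moreover,

$$\nabla_vf(\sigma z_j,u)=-\sigma\tilde w_j/t.$$

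*The oracle.* For $\eta=(\xi,\upsilon)$, put $r=\|\eta\|_x\ge|\xi|$. Then

$$0\le f(x+\eta)-f(x)-\mathrm Df(x)[\eta]\le\frac1t\min\{32r^2,\,8\sigma r\}.$$

If $q\ge1$, the right side is at most $32\sigma^{2-q}r^q/t\le\delta r^q$. If $q<1$, it is at most $Lr^2/2$ when $r\ge48\sigma$, and at most $384\sigma^{2-q}r^q/t=\delta r^q$ otherwise. So $\operatorname{grad}f$ is a strong $(\delta,L)$-oracle of degree $q$. Also, $t(L+q\rho)=(1+q)/3\le1$.

*The orbit.* At $(\sigma z_j,D/2)$, subproblem (1.2) minimizes the strongly convex function

$$-\frac\sigma t\langle\tilde w_j,\xi\rangle+\frac1{2t}\Big(|\xi|^2+\big(\upsilon-\lambda\sigma\langle iz_j,\xi\rangle\big)^2\Big)+\alpha\Big|\frac D2+\upsilon\Big|.$$

At $(\xi,\upsilon)=(\sigma w_j,0)$ we have $\upsilon-\lambda\sigma\langle iz_j,\xi\rangle=-t\alpha$, so the derivative in $\upsilon$ vanishes. The gradient in $\xi$ is

$$\frac\sigma t\big(-\tilde w_j+w_j+i\,t\alpha\lambda z_j\big)=0.$$

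Starting from $x_0=(\sigma z_0,D/2)$, we therefore obtain $x_k=(\sigma z_k,D/2)$ for all $k$. Consequently,

$$F(x_k)-F(x^*)\ge\frac{\alpha D}2\ge\frac{KDZ}{22\sqrt2}\cdot\frac{\sigma^2}t=c_qKDZ\varepsilon.$$

For the last assertion, apply Lemma 5.1 with $d=\lfloor N/4\rfloor$. For large $N$, we have $\dim\mathcal M=2d+\mathcal O(d^{1/3})\le N$ and $Z\ge d^{1/3}/8\ge N^{1/3}/14$. ∎

**Remark.** Taking $KD=1$ and letting $n\to\infty$ shows that Theorem 4.6 is false with $o(N^{1/3})$ in place of $\sqrt N$.

The remaining gap is linked to Bohr's problem, which asks how small $\max_\theta|\sum_{\nu\le d}\sin(\omega_\nu\theta)|$ can be for distinct positive integers $\omega_\nu$. The best bounds known to us are Bourgain's upper bound $\mathcal O(d^{2/3})$ [14] and Konyagin's lower bound of order $\sqrt{d\log d/\log\log d}$ [15].

Suppose that Theorem 4.6 held with $N^\gamma$ for some $\gamma<1/2$. By Theorem 5.3, every such sum with frequencies at most $e^d$ would then have maximum at least of order $d^{1-\gamma}$. This would be a polynomial improvement of the lower bound in that frequency range.

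## 6. Conclusion

The rate of RPG-IO under a strong inexact oracle does not require assumption (1.3). On any domain satisfying Assumption 1 that contains the run and a minimizer, the Euclidean orders in the iteration count and the oracle error are retained. The cost of a general retraction appears in the coefficient of the oracle error, whose worst case grows at least like $N^{1/3}$ and at most like $N^{1/2}$.

We have not determined the exact exponent. The analysis is also deterministic, and we do not know whether (1.4) extends to stochastic oracles.

## References

[1] C. Huang, X. Xie, A. Qi, L. Yang, Q. Zhang, Convergence analysis of the Riemannian proximal gradient method with inexact oracle, arXiv:2606.25764 (2026).

[2] O. Devolder, F. Glineur, Y. Nesterov, First-order methods of smooth convex optimization with inexact oracle, Math. Program. 146 (2014) 37–75.

[3] Y. Nabou, F. Glineur, I. Necoara, Proximal gradient methods with inexact oracle of degree $q$ for composite optimization, Optim. Lett. 19 (2025) 285–306.

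[4] W. Huang, K. Wei, Riemannian proximal gradient methods, Math. Program. 194 (2022) 371–413.

[5] C. Xu, H. Wu, Retraction-based gradient projection methods on Riemannian manifolds, arXiv:2609.30885 (2026).

[6] H. Zhang, S. Sra, First-order methods for geodesically convex optimization, in: Conference on Learning Theory, 2016.

[7] M. Díaz, B. Grimmer, I. McPherson, Nonsmooth Riemannian optimization with inexact manifold primitives via bundle methods, arXiv:2604.27078 (2026).

[8] S. Gunasekar, B. Woodworth, N. Srebro, Mirrorless mirror descent: a natural derivation of mirror descent, arXiv:2004.01025.

[9] I. Fatkhullin, N. He, Y. Hu, Stochastic optimization under hidden convexity, arXiv:2401.00108.

[10] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis, Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback, arXiv:2605.26373 (2026).

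[11] G. Beretta, T. Cesari, R. Colomboni, A. Paudice, A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980 (2026).

[12] L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration, Acta Math. 67 (1936) 251–282.

[13] O. Shamir, T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, in: International Conference on Machine Learning, 2013.

[14] J. Bourgain, Sur les sommes de sinus, in: Harmonic Analysis: Study Group on Translation-Invariant Banach Spaces, Publ. Math. Orsay 84-01, 1984.

[15] S. V. Konyagin, Estimates of maxima of sine sums, East J. Approx. 3 (1997).
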